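\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,booktabs,mdframed,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\renewcommand{\paragraph}[1]{\vspace{5pt}\noindent\textbf{#1}}
\newcommand{\TS}{\textsc{Tournament-Sort}}

\title{Data Oblivious Sorting for Multicores by Butterfly Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramachandran and Shi gave a data-oblivious, cache-agnostic binary fork-join algorithm that sorts $n$ elements with negligible error in $O(n\log n)$ work, $O(\log n\log\log n)$ span and $O((n/B)\log_M n)$ cache misses. Here $B$ is the block size, and the cache size $M$ must be $\Omega(B^{1+\epsilon})$ and $\Omega(\log^{1+\epsilon}n)$ for a fixed $\epsilon>0$. Their proof rests on the AKS sorting network and on the SPMS sorting algorithm.

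We give a short proof that uses neither. It relies only on bitonic merge, prefix sums and Hoeffding's inequality. The algorithm is a five-step recursion adapted from the probabilistic sorting network of Leighton and Plaxton. It needs only the tall cache assumption $M=\Omega(B^{1+\epsilon})$, it makes no concurrent reads, and its access pattern is determined by $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A secure processor can hide the contents of memory from an untrusted host, but the host still sees which addresses are accessed. An algorithm is \emph{data-oblivious} if these accesses say essentially nothing about the input. Ramachandran and Shi~\cite{RS21} proved that sorting on a multicore can be made data-oblivious at no asymptotic cost: their \textsc{Butterfly-Sort} has the same work, span and cache complexity as SPMS, the insecure sorting algorithm of Cole and Ramachandran~\cite{CR17}.

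Their proof has several stages. Following Asharov et al.~\cite{ACN20}, the elements receive random labels and are routed, in bins padded with fillers, through a butterfly of logarithmic degree. Each node of the butterfly runs an oblivious bin placement procedure built on the AKS network~\cite{AKS83}. The bins are then shuffled using longer labels, and the fillers are deleted. The result is an oblivious random permutation, which is passed to SPMS, and a composition argument shows that the accesses of SPMS are now harmless. The proof therefore includes the analyses of both AKS and SPMS. In this paper we prove the theorem directly.

\subsection{Our Result}

We prove the following statement, which contains the main theorem of~\cite{RS21} (Theorem~1.1 there).

\begin{theorem}[\TS]\label{thm:sort}
Fix a constant $\epsilon\in(0,1)$. \TS\ is a randomized, cache-agnostic, EREW (hence also CREW) binary fork-join algorithm whose access pattern depends only on the input length $n$. It sorts any given input except with probability $\exp(-2^{\Omega(\sqrt{\log n})})$, which is negligible, and so it is data-oblivious. It has $O(n\log n)$ work and $O(\log n\cdot\log\log n)$ span. If the cache size $M$ and block size $B$ satisfy $M=\Omega(B^{1+\epsilon})$, its cache complexity is $O((n/B)\cdot\log_M n)$.\footnote{As usual, the cache bound is written for $n\ge M$. Smaller inputs incur $O(1+n/B)$ misses. As in~\cite{RS21}, the algorithm and the hidden constants depend on $\epsilon$.}
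\end{theorem}

\paragraph{Approach.}
A single butterfly of comparators does not sort. On independent, identically distributed inputs, however, it comes close: almost every output position is nearly certain to hold an element from a narrow range of ranks, and this range is known in advance. A fixed permutation can therefore collect the positions into blocks with disjoint ranges, together with one block of leftovers. We sort all blocks recursively and absorb the leftovers with one merge. The logarithm of the problem size drops by a constant factor at each level, so the costs form a geometric series.

There are no bins, fillers, pivots or expanders. Since the access pattern is fixed, there is also no separate security argument. Table~\ref{tab:compare} lists the differences from~\cite{RS21}. As a by-product, we improve the $O(\log^2n\log\log n)$ span of the EREW variant in that paper by a $\log n$ factor. Our constants are chosen to keep the proof short, and we make no claim of practicality.

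\begin{table}[t]
\centering
\caption{\textbf{Two proofs of the same work, span and cache bounds.}}\label{tab:compare}
\vspace{4pt}
{\small
\begin{tabular}{l|l|l}
\toprule
 & \textsc{Butterfly-Sort}~\cite{RS21} & \TS\\
\midrule
Subroutines cited & AKS, SPMS, bin placement, bitonic sort & bitonic sort, prefix sums\\
Security argument & random permutation, then composition & fixed access pattern\\
Cache assumptions & $M=\Omega(B^{1+\epsilon})$, $M=\Omega(\log^{1+\epsilon}n)$ & $M=\Omega(B^{1+\epsilon})$\\
Memory accesses & CREW & EREW\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Relation to prior work.}
The closest earlier work is that of Leighton and Plaxton~\cite{LP98}, who discovered the ranking property of the butterfly tournament and used it to sort almost all permutations in depth $O(\log n)$. We owe to them the plan of the algorithm: random exchanges, a tournament, a fixed permutation, recursion and merging, with bitonic sort for small subproblems. The idea of measuring preimages of the tournament's output polynomials on the log-odds scale is also theirs. We invoke none of their theorems, because the weak form that we need has a short proof (Lemma~\ref{lem:rank}).

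Our contribution is to see that this plan yields Theorem~\ref{thm:sort}, and to reduce it to a form in which the multicore bounds are easy. The obstacle is the fixed permutation. It is irregular, and both computing it and applying it cache-efficiently would seem to require a sort. We avoid this by playing the tournament only along the short columns of a wide matrix. The permutation then moves a few long rows, so it can be computed by brute force and applied by a scan.

We also need to evaluate a butterfly efficiently. For $M\ge B^2$ this is done in~\cite{RS21} with matrix transpositions, as in the FFT of Frigo et al.~\cite{FLPR99}. We give an in-place schedule that covers $M=\Omega(B^{1+\epsilon})$, in the spirit of the space and time cuts of Frigo and Strumpen~\cite{FS05}. In a different direction, Gu et al.~\cite{GWT25} develop the multi-way butterfly into a practical oblivious sort for enclaves, with optimal work and number of page swaps. We are not aware of a cache-agnostic version of their algorithm with the span in Theorem~\ref{thm:sort}.

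\paragraph{Road-map.}
The next two subsections fix the model. Section~\ref{sec:sweep} schedules a butterfly, Section~\ref{sec:tournament} analyzes the tournament, and Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:sort}.

\subsection{The Binary Fork-Join Model}

We use the model of~\cite{RS21}. A task may fork two subtasks, and it resumes when both have finished. \emph{Work} counts all operations, and \emph{span} is the length of the longest chain of dependent operations. \emph{Cache complexity} counts the misses of the sequential execution on an ideal cache of $M$ words with blocks of $B$ words. An algorithm is \emph{cache-agnostic} (also called cache-oblivious~\cite{FLPR99}) if it does not know $M$ or $B$. It is EREW if parallel tasks never access a common location, while CREW allows common reads.

Words have $\Theta(\log n)$ bits and an element occupies $O(1)$ words. Comparisons, word arithmetic and fair coin tosses take unit time. Tasks receive their parameters by value, and temporary storage is kept on the stack. Copying $N$ consecutive words, or taking their prefix sums, is a standard EREW computation with $O(N)$ work, $O(\log N)$ span and $O(1+N/B)$ misses. We write $\log$ for $\log_2$.

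\subsection{Data Obliviousness}

The \emph{access pattern} of an execution consists of its fork-join DAG and the addresses that each task reads and writes. A sorting algorithm is \emph{data-oblivious} if there is a simulator $\mathsf{Sim}$ such that, for every input of length $n$, the pair (output, access pattern) has negligible statistical distance from the pair (sorted input, $\mathsf{Sim}(n)$). Negligible means $n^{-\omega(1)}$. If the access pattern is determined by $n$, the simulator can simply output it, and the statistical distance is the probability that the output is wrong.

\section{\TS}\label{sec:main}

\subsection{Sweeps}\label{sec:sweep}

Consider an array of $m=2^d$ cells with $d$-bit addresses, where $d\ge2$ and bit $0$ is the least significant. \emph{Layer $i$} takes every pair of cells whose addresses differ only in bit $i$, reads both, possibly exchanges their contents, and writes both back. The decision takes constant time, and may depend on $i$, the addresses, the contents and a fresh coin. A \emph{comparator} puts the smaller element at the lower address, and an \emph{idle} layer exchanges nothing. A \emph{sweep} consists of the layers $d-1,d-2,\dots,0$, in this order.

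\begin{fact}[Bitonic merge and sort~\cite{Bat68}]\label{fact:bitonic}
A sweep of comparators sorts any array that consists of an increasing sequence followed by a decreasing one. Consequently $d$ sweeps sort any array: the $i$-th sweep is idle in layers $i$ and above, and merges the aligned groups of $2^i$ cells in alternating directions.
\end{fact}

\paragraph{Schedule.}
Let $r=\lceil2/\epsilon\rceil$, and let $D$ be $d$ rounded up to a power of two. Bit positions $d$ and above do not exist and are skipped in what follows. For a dyadic interval $I\subseteq[0,D)$ of bit positions, put
\[
\widehat I=I\cup[0,\,r|I|).
\]
An \emph{$I$-tile} is a set of cells obtained by fixing all address bits outside $\widehat I$. The layers in $I$ act on each $I$-tile separately. The low-order bits are left free so that a tile consists of long runs of consecutive cells. We execute a sweep by calling the following procedure on $I=[0,D)$ and the whole array.

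\begin{mdframed}
\begin{center}\textsc{Rec-Sweep}$(I,C)$\end{center}
\noindent\textbf{Input:} a dyadic interval $I$ and an $I$-tile $C$.

\vspace{3pt}
\noindent\textbf{Algorithm:} If $|I|=1$, apply that layer directly to the at most $2^{r+1}$ cells of $C$. Otherwise do the following, first with $I'$ the upper half of $I$ and then with $I'$ the lower half.
\begin{itemize}[leftmargin=5mm,itemsep=1pt,topsep=2pt]
\item Split $C$ into $I'$-tiles by forking on the bits of $\widehat I\setminus\widehat{I'}$, most significant first.
\item Call \textsc{Rec-Sweep}$(I',C')$ on each resulting tile $C'$, and join.
\end{itemize}
\end{mdframed}

\begin{lemma}\label{lem:sweep}
\textsc{Rec-Sweep} executes a sweep with $O(md)$ work and $O(d\log d)$ span. It is EREW and has a fixed access pattern. If $M=\Omega(B^{1+\epsilon})$ and $m=\Omega(M)$, it incurs $O((m/B)\cdot d/\log M)$ cache misses.
\end{lemma}

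\begin{proof}
Parallel tasks work on disjoint sets of cells that do not depend on the data. There are fewer than $2D$ dyadic intervals, and the tiles of each partition the array, so the work is $O(md)$. Since $|\widehat I|\le(r+1)|I|$, the span for an interval of length $\ell$ satisfies $T(\ell)\le2T(\ell/2)+O(\ell)$. Hence $T(D)=O(d\log d)$.

For the cache bound we may assume that $M$ exceeds a large constant, since otherwise $B=O(1)$ and the work bound suffices. Put $b=\lfloor(\log M)/(1+\epsilon)\rfloor$, so that $2^b=\Omega(B)$ and $r\le b\le d$. Let $\ell$ be the power of two with $r\ell\le b<2r\ell$. If $I'$ has length $\ell$ and is a half of $I$, then
\[
\widehat{I'}\ \subseteq\ I'\cup[0,b)\ \subseteq\ \widehat I .
\]
We fork on the most significant bits first, so the forks leading from $I$ to $I'$ pass through tasks whose free bits are exactly $I'\cup[0,b)$. Call these tasks \emph{pieces}.

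A piece works on at most $2^\ell$ runs of $2^b$ consecutive cells and on $O(b)$ words of stack. Each run meets $O(2^b/B)$ blocks, and $2^{\ell+b}\le2^{(1+\epsilon/2)b}=o(M)$. Thus a piece fits in the cache and incurs $O(2^b/B)$ misses per run. The pieces for one $I'$ partition the array, so together they incur $O(m/B)$ misses. There are $D/\ell=O(d/\log M)$ choices of $I'$. The recursion above the pieces adds only $O(1)$ operations per piece.
\end{proof}

\subsection{The Butterfly Tournament}\label{sec:tournament}

The \emph{tournament} on $s=2^h$ cells is a sweep of comparators. Write addresses as strings $w=w_1\cdots w_h$, most significant bit first, so that round $i$ compares cells that differ only in $w_i$. Define increasing bijections of $[0,1]$ by
\[
f_0(x)=2x-x^2,\qquad f_1(x)=x^2,\qquad F_w=f_{w_h}\circ\cdots\circ f_{w_1}.
\]
From $f_0(x)+f_1(x)=2x$ and $1-f_0(x)=f_1(1-x)$ we get, by induction on $h$,
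\begin{equation}\label{eq:identities}
\sum_w F_w(p)=sp,\qquad 1-F_w(p)=F_{\bar w}(1-p),
\end{equation}
where $\bar w$ is the bitwise complement of $w$.

\begin{lemma}\label{lem:poly}
Call an element \emph{small} if it is at most some fixed threshold. Suppose that the inputs of the tournament are independent, and that each is small with probability at most $p$. Then output $w$ is small with probability at most $F_w(p)$. The same holds with ``at least'' for both probabilities.
\end{lemma}

\begin{proof}
We show by induction that after $i$ rounds the bound for cell $w$ is $F_{w_1\cdots w_i}(p)$. At that time the cell depends only on the inputs whose addresses end in $w_{i+1}\cdots w_h$. So two cells compared in round $i+1$ are independent, and they obey the same bound. If they are small with probabilities $x$ and $y$, their minimum is small with probability $x+y-xy$, and their maximum with probability $xy$. These expressions are nondecreasing in $x$ and $y$, and equal $f_0(x)$ and $f_1(x)$ when $x=y$.
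\end{proof}

Next we show that most $F_w$ are very close to step functions. For an integer $k\ge4$, set
\begin{equation}\label{eq:params}
q=2^k,\qquad h=42k,\qquad s=2^h,\qquad \delta=q^{-3},\qquad \eta=2^{-q},\qquad a_j=\frac{j}{q-1}\quad(0\le j<q).
\end{equation}
Note that $\eta\le\delta$. For $1\le j<q$, the following quantity is small when the step of $F_w$ lies inside $[a_{j-1},a_j]$:
\[
e_j(w)=\max\bigl\{F_w(a_{j-1}+\delta),\ 1-F_w(a_j-\delta)\bigr\}.
\]

\begin{lemma}[Ranking property]\label{lem:rank}
For each $1\le j<q$, at least $s/q$ strings $w$ have $e_j(w)\le\eta$.
\end{lemma}

\begin{proof}
For an interval $J\subset(0,1)$, let $\mu(J)=\int_J\frac{dx}{x(1-x)}$, so that $|J|\le\mu(J)/4$. The substitution $y=\sqrt x$ gives
\[
\frac{dy}{y(1-y)}=\frac{1+\sqrt x}{2}\cdot\frac{dx}{x(1-x)}.
\]
This computes $\mu(f_1^{-1}(J))$. The symmetry $x\mapsto1-x$ gives the same formula for $f_0$, with $\sqrt{1-x}$ in place of $\sqrt x$. Since $\sqrt x+\sqrt{1-x}\le\sqrt2<3/2$,
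\begin{equation}\label{eq:key}
\mu(f_0^{-1}(J))+\mu(f_1^{-1}(J))=\int_J\frac{2+\sqrt x+\sqrt{1-x}}{2}\cdot\frac{dx}{x(1-x)}\ \le\ \frac74\,\mu(J).
\end{equation}
Let $J_w=F_w^{-1}([\eta,1-\eta])$. We apply~\eqref{eq:key} $h$ times. As $\mu([\eta,1-\eta])\le2q$ and $(7/8)^6<1/2$,
\[
\sum_w|J_w|\ \le\ (7/4)^h\,q\ =\ s\,(7/8)^{42k}\,q\ \le\ sq^{-6}\ =\ s\delta^2 .
\]
Hence at most $\delta s$ strings have $|J_w|>\delta$.

Now put $u=a_{j-1}+2\delta$ and $v=a_j-2\delta$. By~\eqref{eq:identities}, the $s$ numbers $F_w(v)-F_w(u)$ sum to $s(v-u)$. Each is at most $1$, and is at most $\eta$ if $J_w$ misses $[u,v]$. So at least $s(v-u-\eta)$ of the intervals $J_w$ meet $[u,v]$. The number of these that have length at most $\delta$ is at least
\[
s(v-u-\eta-\delta)\ \ge\ s\Bigl(\frac1{q-1}-\frac6{q^3}\Bigr)\ \ge\ \frac sq .
\]
Each such $J_w$ lies in $[a_{j-1}+\delta,\,a_j-\delta]$, which means that $e_j(w)\le\eta$.
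\end{proof}

The algorithm finds these strings by trying them all. We only have to check that finite precision suffices.

\begin{lemma}\label{lem:table}
A deterministic EREW algorithm with $O(s^2)$ work and $O(h)$ span, given $k$, arranges the $s$ strings into consecutive groups $G_1,\dots,G_q$ of size $s/q$ such that $e_j(w)\le2\eta$ for all $j<q$ and $w\in G_j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:identities}, each of the two terms of $e_j(w)$ is obtained by applying $h$ of the maps $x(2-x)$ and $x^2$ to a number in $[\delta,1]$. We do this in floating point, rounding the initial number and each result down with relative error at most $1/(4s)$. All values are at least $(\delta/2)^{2s}$, so mantissas and exponents have $O(h)$ bits, and each step takes $O(1)$ operations on words of that size. Both maps are increasing and satisfy $f(\theta x)\ge\theta^2f(x)$ for $\theta\in[0,1]$. The ratio of the computed value to the true value therefore lies between $(1-\frac1{4s})^{1+2+\dots+2^h}\ge\frac12$ and $1$.

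For all pairs $(w,j)$ in parallel, \emph{accept} $w$ for $j$ if the computed value of $e_j(w)$ is at most $\eta$. An accepted string has $e_j(w)\le2\eta$, and by Lemma~\ref{lem:rank} at least $s/q$ strings are accepted for each $j$. No string is accepted twice, because acceptance for $j$ forces $F_w^{-1}(1/2)\in(a_{j-1},a_j)$. For all $j<q$ in parallel, use prefix sums to number the first $s/q$ accepted strings, which form $G_j$. One more prefix sum numbers the remaining $s/q$ strings, which form $G_q$. The work is $O(sqh)=O(s^2)$.
\end{proof}

\subsection{The Sorting Algorithm}\label{sec:alg}

We pad the input with copies of $+\infty$ so that $n\ge4$ is a power of two, and we tag each element with its initial position to make all elements distinct. These changes are made and undone by scans. Below, $n$ always denotes the size of the whole input. To sort in decreasing order we run the same procedure with every comparison reversed.

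\begin{mdframed}
\begin{center}\TS$(A)$\end{center}
\noindent\textbf{Input:} an array $A$ of $m=2^d$ distinct elements.

\vspace{3pt}
\noindent\textbf{Algorithm:} If $d\le\sqrt{\log n}+800/\epsilon$, sort $A$ with $d$ sweeps (Fact~\ref{fact:bitonic}).

\vspace{3pt}
\noindent Otherwise let $k=\lfloor\epsilon d/200\rfloor$ and take the parameters~\eqref{eq:params}. View $A$ as a matrix with $s$ rows of $t=m/s$ consecutive cells. The row of a cell is the string $w$ formed by its $h$ leading address bits.
\begin{enumerate}[leftmargin=6mm,itemsep=1pt,topsep=3pt]
\item \emph{Scatter.} Run a sweep that exchanges each pair independently with probability $1/2$.
\item \emph{Play.} Run the tournament in every column. This is a sweep whose first $h$ layers are comparators and whose other layers are idle.
\item \emph{Regroup.} Compute $G_1,\dots,G_q$ (Lemma~\ref{lem:table}). Copy the rows to a scratch array and back, so that $A=A_1\cdots A_q$, where the subarray $A_j$ consists of the rows in $G_j$.
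\item \emph{Recurse.} In parallel, sort each of $A_1,\dots,A_{q-1}$ in increasing order and $A_q$ in decreasing order.
\item \emph{Merge.} Run a sweep of comparators.
\end{enumerate}
\end{mdframed}

In a call that recurses we have $k\ge4$ and $s^2=2^{84k}\le m^{\epsilon/2}$. In particular $t\ge s=q^{42}$.

\begin{lemma}\label{lem:split}
Fix the input $A$ of a call that recurses. Except with probability $6m\eta$, after Step~3 every element of $A_j$, for every $j<q$, has its rank in $A$ in the interval $(a_{j-1}m,\,a_jm]$.
\end{lemma}

\begin{proof}
For $0\le j<q$, call an element \emph{$j$-small} if its rank is at most $a_jm$. The fraction $p_j$ of such elements is within $1/m\le\delta/2$ of $a_j$.

The first $h$ layers of Step~1 act within columns. If we trace the content of a cell backwards through these layers, each layer flips its own address bit according to a fresh fair coin. So each cell now holds a uniformly random element of its column, and different columns use independent coins. The number of $j$-small elements in a given row is thus a sum of $t$ independent indicators, and it has mean $p_jt$. By Hoeffding's inequality~\cite{Hoe63}, such a sum deviates from its mean by more than $\lambda t$ with probability at most $2e^{-2\lambda^2t}$. For $\lambda=\delta/2$ this is at most $2\eta$. Hence, except with probability $2sq\eta\le2m\eta$, the fraction of $j$-small elements is within $\delta$ of $a_j$ in every row and for every $j$. Fix any outcome of the first $h$ layers with this property.

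The remaining layers of Step~1 act within rows. By the same tracing argument, the $s$ entries of any one column are then independent, and each is uniform in its row. So each is $j$-small with probability within $\delta$ of $a_j$. Let $w\in G_j$ with $1\le j<q$. By Lemma~\ref{lem:poly}, after Step~2 a given cell of row $w$ is $(j-1)$-small with probability at most $F_w(a_{j-1}+\delta)\le2\eta$. It fails to be $j$-small with probability at most $1-F_w(a_j-\delta)\le2\eta$. A union bound over the cells adds $4m\eta$.
\end{proof}

\paragraph{Error analysis.}
Suppose that the conclusion of Lemma~\ref{lem:split} holds in every call that recurses. By induction, Step~4 then leaves $A_1\cdots A_{q-1}$ as one increasing sequence and $A_q$ as a decreasing one, so Step~5 sorts $A$ by Fact~\ref{fact:bitonic}.

Each call uses fresh coins, so the lemma applies conditionally on whatever input the call receives. The calls at one depth have total size $n$, and there are at most $\log n$ depths. Every call that recurses has $k\ge\epsilon\sqrt{\log n}/200$. The error probability is therefore at most
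\[
6n\log n\cdot2^{-2^{\epsilon\sqrt{\log n}/200}}=\exp\bigl(-2^{\Omega(\sqrt{\log n})}\bigr).
\]

\paragraph{Obliviousness.}
The elements and the coins only decide whether two cells are exchanged, and both cells are read and written in either case. Step~3 and the shape of the recursion depend only on $n$ and $d$. So the access pattern is determined by $n$. Every step is EREW, and none refers to $M$ or $B$.

\paragraph{Performance analysis.}
All calls at depth $i$ have the same size $2^{d_i}$. Let $L$ be the depth of the base case. We have $d_0=\log n$, $d_{i+1}=d_i-\lfloor\epsilon d_i/200\rfloor\le(1-\epsilon/400)\,d_i$, and $d_L=O(\sqrt{\log n})$. The number of layers that an element passes through is therefore
\[
\Lambda=3(d_0+\dots+d_{L-1})+d_L^2=O(\log n).
\]
By Lemma~\ref{lem:sweep}, the sweeps take $O(n\Lambda)$ work and $O(\Lambda\log\log n)$ span in total. In a call of size $m=2^d$, Step~3 and the forks of Step~4 add $O(m+s^2)=O(m)$ work and $O(d)$ span, which is within the bounds for one sweep. So the work is $O(n\log n)$ and the span is $O(\log n\log\log n)$.

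For the cache complexity, let $c>0$ be a small constant. A call with $m\le cM$, together with its descendants, touches only its own subarray and $O(m)$ consecutive words of stack. It fits in the cache and incurs $O(1+m/B)$ misses. The maximal calls of this kind therefore cost $O(n/B)$ in total, plus $O(1)$ each, which we charge to the parent call.

In a call with $m>cM$, the tall cache assumption gives $B=O(m^{1/(1+\epsilon)})=O(m^{1-\epsilon/2})$. If the call recurses, it follows that $s^2=O(m/B)$. We can thus afford a miss for every operation of Lemma~\ref{lem:table}, for every row and for every child. Copying the rows costs a further $O(m/B)$. All of this is within the bound of Lemma~\ref{lem:sweep} for one sweep, and summing that bound gives
\[
O\Bigl(\frac nB+\frac nB\cdot\frac{\Lambda}{\log M}\Bigr)=O\Bigl(\frac nB\log_Mn\Bigr)
\]
misses for $n\ge M$. This completes the proof of Theorem~\ref{thm:sort}.\qed

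\end{document}
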